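\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{Ex}[theorem]{Example}
\newtheorem{Ass}[theorem]{Assumption}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\R}{\mathscr{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\df}{\mathfrak{d}}

\begin{document}
\title[Critical Lebesgue exponents]{Critical Lebesgue exponents for the approximate controllability of a neutral heat equation with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the approximate controllability of a neutral heat equation with memory, on a smooth bounded domain, depends on the state space $\LL^p$, $1<p<\infty$. The equation has two scalar kernels with sectorial Laplace transforms, a zero order memory kernel $m(t,x)$, and a control operator with values in $\LL^\infty$. The codimension of the closed reachable space in $\LL^p$ is a nondecreasing function of $p$, and it is constant when $m=0$. We prove that monotonicity is the only restriction. Every nondecreasing function with values in $\{0,1,\dots,\infty\}$ is realized by a smooth, exponentially decaying kernel $m$, as small as we wish in any fixed $C^l$ norm. One kernel serves for all time horizons and all nonzero control operators supported in a given nondense open set. In particular, the linear system, and the semilinear system with a bounded nonlinearity, can be approximately controllable in $\LL^2$ and in no $\LL^p$ with $p>2$. Thus the resolvent condition in the Banach space theorem of Arora and Nandakumaran cannot be replaced by its Hilbert space version. For the single control profile $\sin x$ on $(0,\pi)$, we obtain every critical exponent with an explicit kernel that is analytic in space.
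\end{abstract}
\maketitle

\section{Introduction}
Let $\Omega\subset\mathbb{R}^n$, $n\ge1$, be a bounded connected open set with smooth boundary, let $\mathbb{U}$ be a separable Hilbert space, and let $J=[0,T]$. We consider the system
\begin{equation}\label{SEq}
\left\{
\begin{aligned}
&\frac{\partial}{\partial t}\Big[w(t)+\int_{-\infty}^{t}g(t-s)w(s)\dd s\Big]
=\Delta w(t)+\int_{-\infty}^{t}\big[k(t-s)+m(t-s,\cdot)\big]w(s)\dd s\\
&\hspace{6.5cm}+\B u(t)+f(t,w_t),\quad t\in(0,T],\\
&w(t)|_{\partial\Omega}=0,\qquad w_0=\psi,
\end{aligned}
\right.
\end{equation}
where $w_t(\theta)=w(t+\theta)$ for $\theta\le0$ and $u\in\LL^2(J;\mathbb{U})$. The kernels $g$ and $k$ are scalar, while $m(t,\cdot)$ acts by multiplication. We take $\B\in\mathcal{L}(\mathbb{U};\LL^\infty(\Omega))$, so that the same linear system is defined in all the spaces $\LL^p(\Omega)$, $1<p<\infty$.

Equations of this kind come from the theories of heat conduction of Gurtin and Pipkin \cite{GP} and Nunziato \cite{Nu}. A kernel depending on $x$ describes an inhomogeneous material. Their resolvent operators were constructed by Dos Santos, Henr\'iquez and Hern\'andez \cite{DHH}.

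The approximate controllability of semilinear neutral equations was studied in Hilbert spaces by Mokkedem and Fu \cite{MF}, among others. Arora and Nandakumaran \cite{AN} treated reflexive Banach spaces with uniformly convex dual. Their main hypothesis, called (H0), is the resolvent condition of Mahmudov \cite{Ma}. It involves the duality mapping of the state space, which is nonlinear in $\LL^p$ unless $p=2$. Their application has $g(t)=t^\alpha e^{-\kappa t}$, $k(t)=e^{-\mu t}$ and $m=0$, and there (H0) holds for all $p\ge2$ at once. This suggests an improvement of their theorem. Is it enough to check the resolvent condition in $\LL^2$? More generally, what does controllability for one exponent imply for another?

The known results point towards independence of $p$. The locally controlled heat equation is approximately controllable in every $\LL^p$, $p<\infty$, also with a Lipschitz reaction term \cite{FPZ}. For wide classes of scalar kernels, approximate controllability in $\LL^2$ is inherited from the heat equation. This was shown by Barbu and Iannelli \cite{BI}, Halanay and Pandolfi \cite{HP} and Pandolfi \cite{Pa}, whose results, together with \cite{AN}, are the closest to ours. The negative results of \cite{GI,HP}, and the recent work \cite{SD} on space-dependent memory, concern null controllability. A survey is given in \cite{CCEM}.

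We are not aware of an earlier heat equation with memory whose approximate controllability depends on $p$. In this article we determine all the ways in which it can do so. Let $\df(p)$ be the codimension in $\LL^p(\Omega)$ of the closed reachable space of the linear system. Under the assumptions of Section \ref{pre}, the function $\df$ is nondecreasing, and it is constant if $m=0$. So the suggested improvement is valid for scalar kernels. Our main result, Theorem \ref{main}, states that \emph{every} nondecreasing function $(1,\infty)\to\{0,1,\dots,\infty\}$ equals $\df$ for some small smooth kernel $m$. The kernel works simultaneously for all nonzero $\B$ supported in a given nondense open set $\omega\subset\Omega$. For example, any single input in $\omega$ may control the system in $\LL^2$, while all the inputs in $\omega$ together control it in no $\LL^p$ with $p>2$.

The proof computes the unobservable states exactly. We first make prescribed singular states unobservable. We then make every other state observable, by letting the Laplace transform of $m$ oscillate through an infinite-dimensional family of potentials which keep the prescribed states unobservable. Section \ref{semi} gives the consequence for \eqref{SEq}. Section \ref{app} contains an explicit example with a kernel analytic in space, which does not use this construction.

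\section{Preliminaries}\label{pre}
Function spaces are real, and are complexified when Laplace transforms are taken. We write $p'=p/(p-1)$ and $\Lambda_\nu=\{\lambda\ne0:|\arg\lambda|<\nu\}$. The norms $\|v\|_{C^l}=\sum_{|\beta|\le l}\|\partial^\beta v\|_\infty/\beta!$ are submultiplicative. The letters $C,c$ denote positive constants which may change from line to line.

\subsection{Resolvent operator}
The following assumption is in force throughout.

\begin{Ass}\label{ass}
The functions $g,k:[0,\infty)\to\mathbb{R}$ are bounded and continuous. For some $\gamma>0$ and $\nu\in(\pi/2,2\pi/3]$, their Laplace transforms extend holomorphically to $S=-2\gamma+\Lambda_\nu$, where $|\widehat g(\lambda)|+|\widehat k(\lambda)|\le C/(1+|\lambda|)$.
\end{Ass}

This covers $g=k=0$, and also the kernels $t^\alpha e^{-\kappa t}$ and $e^{-\mu t}$ of \cite{AN}, with $2\gamma<\min\{\kappa,\mu\}$. We put
\[
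P(\lambda)=\lambda+\lambda\widehat g(\lambda)-\widehat k(\lambda).
\]
Then $P(\lambda)=\lambda+O(1)$ in $S$, and $P$ is real on $S\cap\mathbb{R}$.

\begin{Def}
A bounded continuous function $m:[0,\infty)\times\overline\Omega\to\mathbb{R}$ is an \emph{admissible kernel} if $\widehat m$ extends to a holomorphic map $\Lambda_\nu\to C^2(\overline\Omega)$ with $\|\widehat m(\lambda)\|_{C^2}\le C/(1+|\lambda|)$.
\end{Def}

Let $m$ be admissible, let $1<p<\infty$, and let $\mathrm{A}$ be the Dirichlet Laplacian in $\LL^p(\Omega)$. It is sectorial on $\Lambda_\nu$ and has compact resolvent. Multiplication by a $C^2$ function is bounded on $D(\mathrm{A})=\mathrm{W}^{2,p}\cap\mathrm{W}^{1,p}_0$. Hence $\mathrm{A}$, $\mathrm{G}(t)=g(t)\mathrm{I}$ and $\mathrm{N}(t)=k(t)+m(t,\cdot)$ satisfy the conditions (Cd1)--(Cd4) and (H1) of \cite{AN}, with exponent $1$ in (Cd2) and $Y=D(\mathrm{A}^2)$ in (Cd4).

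By \cite[Lemma 2.2 and Theorem 2.1]{DHH}, the operator
\[
\mathrm{F}(\lambda)=\big(P(\lambda)-\Delta-\widehat m(\lambda)\big)^{-1}
\]
is holomorphic and $O(1/|\lambda|)$ for large $\lambda$ in a sector of half-angle greater than $\pi/2$. Moreover, the equation has a strongly continuous, exponentially bounded resolvent family $\R(t)$, given for $t>0$ by the integral of $(2\pi i)^{-1}e^{\lambda t}\mathrm{F}(\lambda)$ over a sectorial contour. In particular, $\R$ is analytic on $(0,\infty)$ and $\widehat{\R}(\lambda)=\mathrm{F}(\lambda)$ for large real $\lambda$. Inverses of elliptic operators on $\Omega$ always carry the Dirichlet condition.

\subsection{Mild solution and controllability defect}
Let $\mathfrak{B}$ be a Hale--Kato phase space of $\LL^p$-valued histories, as in \cite[Section 2.3]{AN}. As there, we consider the histories $\psi\in\mathfrak{B}$ for which
\[
f_1(t)=-\int_{-\infty}^0\mathrm{G}(t-s)\psi(s)\dd s,\qquad f_2(t)=\int_{-\infty}^0\mathrm{N}(t-s)\psi(s)\dd s
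\]
belong to $\mathrm{W}^{1,1}(J;\LL^p)$ and $\LL^1(J;\LL^p)$, respectively. A \emph{mild solution} of \eqref{SEq} is a function with $w_0=\psi$ which is continuous on $J$ and satisfies
\begin{equation}\label{mild}
w(t)=\R(t)\psi(0)+\int_0^t\R(t-s)\big[\B u(s)+f(s,w_s)+f_1'(s)+f_2(s)\big]\dd s,\quad t\in J.
\end{equation}
The system is \emph{approximately controllable in $\LL^p$} if, for every such $\psi$, the terminal values $w(T)$ of its mild solutions, as $u$ varies, are dense in $\LL^p(\Omega)$.

\begin{Def}
Let $\mathrm{L}_Tu=\int_0^T\R(T-s)\B u(s)\dd s$. The \emph{defect} $\df(p)\in\{0,1,\dots,\infty\}$ is the codimension of the closure of the range of $\mathrm{L}_T$ in $\LL^p(\Omega)$. The space of \emph{unobservable states} is
\[
\NN=\Big\{\phi\in\LL^1(\Omega):\int_\Omega\phi\,\mathrm{F}(\lambda)\B u\dd x=0\ \text{ for all }u\in\mathbb{U}\text{ and all large real }\lambda\Big\}.
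\]
\end{Def}

On a fixed half-line, $\mathrm{F}(\lambda)\B u$ is an analytic function of $\lambda$ with values in $C(\overline\Omega)$, and it does not depend on $p$. So $\NN$ is a closed subspace of $\LL^1(\Omega)$, independent of $p$ and $T$.

Let $\mathscr{J}$ be the duality mapping of $\LL^p(\Omega)$. Condition (H0) requires that
\[
\lambda(\lambda\mathrm{I}+\mathrm{L}_T\mathrm{L}_T^*\mathscr{J})^{-1}(y)\to0\quad\text{as }\lambda\downarrow0,\ \text{ for every }y\in\LL^p(\Omega).
\]
It is equivalent to $\df(p)=0$; see \cite{Ma} and \cite[Lemma 3.3]{AN}.

\subsection{Radial solutions}
Radial functions on the unit ball $\mathbb{B}\subset\mathbb{R}^n$ are written as functions of $r=|x|$ or of $s=1-r$. Put
\[
\Sigma=\{|\zeta|<1\}\cup\Lambda_{3\pi/4},\qquad\sigma=\sqrt{\zeta+2}\quad(\zeta\in\Sigma),
\]
so that $|\sigma|\ge1$ and $|\arg\sigma|<3\pi/8$. Let $v_\zeta(r)$ be the mean of $e^{\sqrt\zeta\,x_1}$ over $|x|=r$. Then $\Delta v_\zeta=\zeta v_\zeta$ and
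\[
v_\zeta(r)=\Gamma(n/2)\,(r\sqrt\zeta/2)^{1-n/2}I_{n/2-1}(r\sqrt\zeta),
\]
which is an entire function of $\zeta r^2$. We use two classical facts \cite{Wa}. This function vanishes only if $\zeta r^2\in(-\infty,-\pi^2/4]$. Also, $I_{n/2-1}(z)=(2\pi z)^{-1/2}e^z(1+O(1/|z|))$ as $z\to\infty$ in any closed subsector of $|\arg z|<\pi/2$. Uniformly in $\zeta\in\Sigma$, these facts and the mean value formula give
\begin{equation}\label{v1}
|v_\zeta(r)|\ge c|\sigma|^{-n/2}|e^{\sigma r}|,\qquad|\partial_r^jv_\zeta(r)|\le C_j|\sigma|^j|e^{\sigma r}|\qquad(0\le r\le1).
\end{equation}
Since $3\pi/8+\arcsin(1/3)<\pi/2$ and $(4/3)^2<\pi^2/4$, they also show that $\sigma^{(n-1)/2}e^{-\sigma r}v_\zeta(r)$ is bounded above and below in modulus on the complex disc $|r-1|\le1/3$. Define
\[
E_\zeta(s)=(1-s)^{n-1}\frac{v_\zeta(1-s)}{v_\zeta(1)},\qquad
\langle\varphi\rangle_\zeta=\int_0^1\varphi E_\zeta\dd s=\frac{1}{|\partial\mathbb{B}|\,v_\zeta(1)}\int_{\mathbb{B}}\varphi\,v_\zeta\dd x
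\]
for radial $\varphi\in\LL^1(\mathbb{B})$. Cauchy's estimates yield
\begin{equation}\label{v2}
E_\zeta(s)=e^{-\sigma s}\big(1+O(|s|)\big),\qquad|\partial_r^j(v_\zeta'/v_\zeta)(1-s)|\le C_j|\sigma|\qquad(s\in\mathbb{C},\ |s|\le1/4).
\end{equation}

Fix a smooth function $\chi(s)$ equal to $1$ for $s\le1/8$ and to $0$ for $s\ge1/4$.

\begin{lem}\label{int}
There is $\varepsilon\in(0,1)$ such that, with $\ell(s)=\sqrt{\varepsilon/\pi}\,s^{-3/2}e^{-\varepsilon/s}$, the following estimates hold uniformly in $\zeta\in\Sigma$. Here $h$ is any holomorphic function in the unit disc.
\begin{itemize}
\item[(a)] $|\langle\chi\ell\rangle_\zeta|\ge\frac12|e^{-2\sqrt{\varepsilon\sigma}}|$ and $|\langle\chi\ell h\rangle_\zeta|\le C_h|e^{-2\sqrt{\varepsilon\sigma}}|$.
\item[(b)] Let $\varphi\in C^\infty((0,1])$ vanish near $s=1$ and equal $s^{\beta}e^{-\varepsilon'/s}h(s)$ on $(0,1/8]$, where $\beta\in\mathbb{R}$ and $\varepsilon'>0$. Then, for all large $M$ and all $N\in\mathbb{N}$,
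\[
|\langle\varphi e^{\pm iM/s}\rangle_\zeta|\le C_{\varphi,N}M^{-N}e^{-3\sqrt{|\sigma|}}.
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Write $\sigma=|\sigma|e^{2i\theta}$. Replace $[0,1/8]$ by the segment from $0$ to $e^{-i\theta}/8$, followed by the circular arc to $1/8$. By \eqref{v2}, the arc and $[1/8,1/4]$ contribute $O(\sqrt\varepsilon e^{-c|\sigma|})$. The same bound holds for the integral of $\ell e^{-\sigma s}$ over the part $|s|\ge1/8$ of the ray $\mathcal{C}=e^{-i\theta}(0,\infty)$.

On $\mathcal{C}$ we have $\operatorname{Re}(\varepsilon/s+\sigma s)=(\varepsilon/|s|+|\sigma s|)\cos\theta$. For $\operatorname{Re}a,\operatorname{Re}b>0$,
\[
\int_0^\infty t^{-3/2}e^{-a/t-bt}\dd t=\sqrt{\pi/a}\,e^{-2\sqrt{ab}},\qquad
\int_0^\infty t^{-1/2}e^{-a/t-bt}\dd t=\sqrt{\pi/b}\,e^{-2\sqrt{ab}}.
\]
Consequently $\int_{\mathcal{C}}\ell e^{-\sigma s}\dd s=e^{-2\sqrt{\varepsilon\sigma}}$, and
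\[
\int_{\mathcal{C}}|\ell e^{-\sigma s}|\,|\mathrm{d}s|\le C|e^{-2\sqrt{\varepsilon\sigma}}|,\qquad
\int_{\mathcal{C}}|s\,\ell e^{-\sigma s}|\,|\mathrm{d}s|\le C\sqrt\varepsilon\,|e^{-2\sqrt{\varepsilon\sigma}}|.
\]
Also $e^{-c|\sigma|}\le Ce^{-2\sqrt{|\sigma|}}\le C|e^{-2\sqrt{\varepsilon\sigma}}|$. All these constants are independent of $\varepsilon\in(0,1)$. With \eqref{v2}, we obtain the upper bound, as well as $\langle\chi\ell\rangle_\zeta=e^{-2\sqrt{\varepsilon\sigma}}(1+O(\sqrt\varepsilon))$. The lower bound follows for small $\varepsilon$.

(b) Integrate by parts $2N$ times, using $e^{\pm iM/s}=\pm iM^{-1}s^2\partial_se^{\pm iM/s}$. There are no boundary terms, and \eqref{v1} bounds the integral by $CM^{-2N}|\sigma|^{2N+n}$.

For a second bound, deform $[0,1/8]$ as in (a), now to the direction $\arg s=\mp\pi/16$. On the new segment the integrand is at most $Ce^{-c(M/|s|+|\sigma s|)}$. On the arc and on $[1/8,1]$ it is at most $Ce^{-c|\sigma|}$. So the integral is at most
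\[
C\big(e^{-c\sqrt{M|\sigma|}}+e^{-c|\sigma|}\big)\le Ce^{-8\sqrt{|\sigma|}}
\]
for large $M$. The geometric mean of the two bounds gives (b).
\end{proof}

We finally recall the method of reduction of order. Let $v$ be radial, smooth and free of zeros on $\overline{\mathbb{B}}$. For a radial $\varphi\in\LL^1(\mathbb{B})$ which is smooth off the origin, set
\begin{equation}\label{S}
(\mathcal{S}_v\varphi)(r)=v(r)\int_r^1\frac{1}{t^{n-1}v(t)^2}\int_0^tv(\rho)\varphi(\rho)\rho^{n-1}\dd\rho\dd t.
\end{equation}
The function $y=\mathcal{S}_v\varphi/v$ belongs to $\mathrm{W}^{1,1}(\mathbb{B})$ and solves $-\operatorname{div}(v^2\nabla y)=v\varphi$. No point mass arises at the origin, because the inner integral tends to zero with $t$. Hence $(\Delta v/v-\Delta)\mathcal{S}_v\varphi=\varphi$ in $\mathcal{D}'(\mathbb{B})$.

\section{Linear control system}
This section determines which functions occur as the defect. We begin with the restrictions, and then turn to the construction.

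\subsection{Unobservable states and scalar kernels}

\begin{lem}\label{dual}
For every admissible kernel, $\df(p)=\dim(\NN\cap\LL^{p'}(\Omega))$. In particular, $\df$ is nondecreasing and does not depend on $T$.
\end{lem}

\begin{proof}
A function $\phi\in\LL^{p'}$ annihilates the range of $\mathrm{L}_T$ if and only if $\int_\Omega\phi\,\R(t)\B u\dd x=0$ for all $t\in J$ and $u\in\mathbb{U}$. By analyticity, this is equivalent to the same identity for all $t\ge0$. By uniqueness of the Laplace transform, it is equivalent to $\phi\in\NN$. Finally, $\LL^{p'}(\Omega)$ increases with $p$.
\end{proof}

The next proof uses the invariance of $\NN$ under the resolvent of $\Delta$, as in \cite[Lemma 14]{Pa}.

\begin{theorem}\label{scalar}
If $m=0$, then $\df$ is constant. If, in addition, the range of $\B$ contains $C_c^\infty(\omega)$ for a nonempty open set $\omega\subset\Omega$, then $\df=0$.
\end{theorem}

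\begin{proof}
Here $\mathrm{F}(\lambda)=(P(\lambda)-\Delta)^{-1}$. By analytic continuation, $\phi\in\NN$ if and only if
\[
\int_\Omega\phi\,(\zeta-\Delta)^{-1}\B u\dd x=0\qquad\text{for all }\zeta>0,\ u\in\mathbb{U}.
\]
By symmetry and the resolvent identity, the injective operator $(1-\Delta)^{-1}$ maps $\NN\cap\LL^{p'}$ into itself. A high power of it maps $\LL^{p'}$ into $\LL^\infty$. Hence $\df(p)=\dim(\NN\cap\LL^\infty)$ for every $p$.

Under the additional hypothesis, $\phi\in\NN\cap\LL^\infty$ implies $e^{t\Delta}\phi=0$ in $\omega$ for $t>0$. By analyticity in $x$, this holds in all of $\Omega$, and so $\phi=0$.
\end{proof}

\subsection{A singular state confined to a ball}
A \emph{profile} is a nonzero, nonnegative, radial function $\Phi\in\LL^1(\mathbb{R}^n)$ which is smooth off the origin and vanishes for $|x|\ge1/2$.

\begin{lem}\label{block}
Let $\Phi$ be a profile, $a\in(-1,1)$, $l\in\mathbb{N}$ and $\eta>0$. There are a real function $\phi\in\LL^1(\mathbb{R}^n)$ and families
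\[
Q_\zeta\in C^\infty(\mathbb{R}^n),\qquad z_\zeta\in\LL^1(\mathbb{R}^n)\cap C^\infty(\mathbb{R}^n\setminus\{0\}),
\]
holomorphic in $\zeta\in\Sigma$ and real for real $\zeta$, all vanishing for $|x|\ge1$, with the following properties.
\begin{itemize}
\item[(i)] $(\zeta-\Delta+Q_\zeta)z_\zeta=\phi$ in $\mathcal{D}'(\mathbb{R}^n)$, and $\phi-\delta\Phi$ is smooth for some $\delta>0$.
\item[(ii)] $Q_a=0$. The number $\sup_{\zeta\in\Sigma}e^{\sqrt{|\sigma|}/2}\|Q_\zeta\|_{C^j}$ is finite for all $j$, and is at most $\eta$ for $j=l$.
\item[(iii)] On each compact subset of $\mathbb{R}^n\setminus\{0\}$, the function $z_\zeta$ and each of its spatial derivatives satisfy a bound $Ce^{C|\sigma|}$.
\item[(iv)] $z_a$ has a positive lower bound near the origin, and $\nabla z_a\ne0$ at every zero of $z_a$ in $0<|x|<1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $M$ be large and $0<\delta<M^{-l-3}$. In Steps 1 and 2, the constants do not depend on $M$, $\delta$ or $\zeta$.

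\medskip\noindent\textbf{Step 1:} \emph{The state $\phi$.}
Since $v_a>0$, the solution $W=\mathcal{S}_{v_a}\Phi$ of $(a-\Delta)W=\Phi$ has a positive lower bound on $0<r\le3/4$. Let $\chi_1(r)$ be smooth, equal to $1$ for $r\le1/2$, positive for $r<3/4$, and zero for $r\ge3/4$. Define in $\mathbb{B}$
\[
Z_0=\chi(s/3)\,e^{-\varepsilon/(2s)}\cos(M/s),\qquad Z=Z_0+\delta\chi_1W,
\]
extend these functions by zero, and put $\phi=(a-\Delta)Z$. Then $Z_0$ and $\phi-\delta\Phi$ are smooth on $\mathbb{R}^n$.

The zeros of $Z$ with $3/4\le r<1$ are simple. By Sard's theorem, we can choose $\delta$ so that $-\delta$ is a regular value of $Z_0/(\chi_1W)$ on $0<r<3/4$. The remaining zeros are then simple too. Since $Z=\delta W$ for $r<1/4$, the function $Z$ has the properties in (iv).

\medskip\noindent\textbf{Step 2:} \emph{The potentials $Q_\zeta$.}
On radial functions, $\Delta=\partial_s^2-\frac{n-1}{1-s}\partial_s$. Hence, for $0<s\le1/4$,
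\[
\phi=s^{-4}e^{-\varepsilon/(2s)}\big[(M^2+h_0(s))\cos(M/s)+Mh_1(s)\sin(M/s)\big],
\]
where $h_0,h_1$ are holomorphic in the unit disc and independent of $M$. Let
\[
K=2\sqrt{\varepsilon/\pi}\,\chi(s)s^{5/2}e^{-\varepsilon/(2s)}\cos(M/s),
\]
extended by zero outside $\mathbb{B}$. Then $\|K\|_{C^j}\le C_jM^j$ and
\[
K\phi=\chi\ell\,\big[(M^2+h_0)(1+\cos(2M/s))+Mh_1\sin(2M/s)\big].
\]
For large $M$, Lemma \ref{int} gives
\[
|\langle K\phi\rangle_\zeta|\ge(M^2/2-C)|e^{-2\sqrt{\varepsilon\sigma}}|-Ce^{-3\sqrt{|\sigma|}}\ge e^{-2\sqrt{|\sigma|}}.
\]

On the other hand, $\langle\phi\rangle_\zeta=(a-\zeta)\langle Z\rangle_\zeta$. Lemma \ref{int}(b) applies to $Z_0$, and $|\langle\chi_1W\rangle_\zeta|\le Ce^{-c|\sigma|}$ by \eqref{v1}. Therefore $\mathfrak{c}_\zeta=-\langle\phi\rangle_\zeta/\langle K\phi\rangle_\zeta$ is holomorphic in $\Sigma$, is real for real $\zeta$, and satisfies
\[
\mathfrak{c}_a=0,\qquad|\mathfrak{c}_\zeta|\le CM^{-l-3}|\sigma|^2e^{-\sqrt{|\sigma|}}.
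\]
For large $M$ we have $|\mathfrak{c}_\zeta K|\le1/2$. Then $\widetilde v_\zeta=v_\zeta(1+\mathfrak{c}_\zeta K)$ has no zeros in $\overline{\mathbb{B}}$, and
\begin{equation}\label{orth}
\int_{\mathbb{B}}\phi\,\widetilde v_\zeta\dd x=0.
\end{equation}
With primes denoting derivatives in $r$, set
\[
Q_\zeta=\frac{\Delta\widetilde v_\zeta}{\widetilde v_\zeta}-\zeta=\mathfrak{c}_\zeta\,\frac{\Delta K+2K'v_\zeta'/v_\zeta}{1+\mathfrak{c}_\zeta K}.
\]
By \eqref{v2}, $\|Q_\zeta\|_{C^j}\le C_jM^{j-l-1}|\sigma|^3e^{-\sqrt{|\sigma|}}$. Fixing $M$ large enough proves (ii).

\medskip\noindent\textbf{Step 3:} \emph{The solutions $z_\zeta$.}
Put $z_\zeta=\mathcal{S}_{\widetilde v_\zeta}\phi$. The function $\phi$ vanishes to infinite order at $r=1$. By \eqref{orth}, so does the inner integral in \eqref{S}. Thus $z_\zeta$ extends smoothly by zero, and (i) holds. Property (iii) follows from \eqref{S} and \eqref{v1}. Finally, $z_a-Z$ is a compactly supported solution of $(a-\Delta)y=0$ in $\mathbb{R}^n$. Hence $z_a=Z$, which proves (iv).
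\end{proof}

\subsection{Prescribing the defect}
Let $\omega\subset\Omega$ be a nonempty open set with $\Omega\setminus\overline\omega\ne\emptyset$. We say that $\B$ is \emph{supported in $\omega$} if every $\B u$ vanishes almost everywhere outside $\omega$. One example is a single input $\B u=ub$, $u\in\mathbb{R}$, with $b\in\LL^\infty(\omega)$. Another is the inclusion of $\mathrm{H}^n_0(\omega)$, whose range contains $C_c^\infty(\omega)$.

\begin{theorem}\label{struct}
Let $(\Phi_j)_{j\in I}$ be profiles, where $I\subset\mathbb{N}=\{1,2,\dots\}$ may be empty or infinite. Let $l_0\in\mathbb{N}$ and $\eta_0>0$. There are disjoint balls $D_j=B(x_j,R_j)\subset\Omega\setminus\overline\omega$, functions $\phi_j\in\LL^1(\Omega)$, and an admissible kernel $m\in C^\infty([0,\infty)\times\overline\Omega)$ with the following properties.
\begin{itemize}
\item[(a)] $\phi_j$ vanishes outside $D_j$, and differs from a positive multiple of $\Phi_j((\cdot-x_j)/R_j)$ by a smooth function.
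\item[(b)] $m$ and all its derivatives are $O(e^{-\gamma t})$, and $|\partial_t^i\partial_x^\beta m|\le\eta_0e^{-\gamma t}$ for $i+|\beta|\le l_0$.
\item[(c)] For every nonzero $\B$ supported in $\omega$, the space $\NN$ is exactly the closed linear span of the $\phi_j$ in $\LL^1(\Omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1:} \emph{Preliminary choices.}
The points $\lambda\in S$ at which $P(\lambda)-\Delta$ is not invertible form a closed discrete subset of $S$. Choose $\lambda_0\in(-2\gamma,-\gamma)$ outside this set, with $a:=P(\lambda_0)\ne0$. Choose a path $\Gamma$ which avoids this set, begins with a real segment $[\lambda_0,\lambda_1]$, ends with a half-line $[\lambda_2,\infty)$ on which $P\ge1$, and lies in $\operatorname{Re}\lambda>\lambda_0$ apart from its initial point.

By elliptic regularity, continuity and the maximum principle, the operators $(P(\lambda)-\Delta)^{-1}:\LL^\infty\to C(\overline\Omega)$, $\lambda\in\Gamma$, have norm at most some $C_\Gamma$. By symmetry, the same bound holds on $\LL^1$. Fix $l=l_0+2$ and $0<\eta<\min\{1/4,1/(10C_\Gamma)\}$. A Neumann series inverts $P(\lambda)-\Delta+V$ on $\LL^\infty$ and on $\LL^1$ whenever $\lambda\in\Gamma$ and $\|V\|_\infty\le5\eta$.

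Choose the balls $D_j$ with disjoint closures inside a compact subset of $\Omega\setminus\overline\omega$. If $I$ is infinite, let them shrink to a point outside all the $\overline{D_j}$. Since $P(\lambda)=\lambda+O(1)$ and $\nu<3\pi/4$, we may take the radii so small that $R_j^2P(S)\subset\Sigma$ and $R_j^2|a|<1$. Let
\[
O=\Omega\setminus\overline{\textstyle\bigcup_jD_j}.
\]
Then $\omega\subset O$, each $\overline{D_j}\cup O$ is a neighbourhood of $\overline{D_j}$, and $O\cup\bigcup_jD_j$ has full measure in $\Omega$.

Let $\mathcal{H}$ be the algebra of holomorphic maps $X:S\to C^\infty(\overline\Omega)$ which are real for real $\lambda$ and satisfy
\[
\|X\|_N:=\sup_{\lambda\in S}(1+|\lambda|)^N\|X(\lambda)\|_{C^N}<\infty\qquad\text{for all }N.
\]
Apply Lemma \ref{block} to $\Phi_j$, with $R_j^2a$ in place of $a$. With $\zeta=R_j^2P(\lambda)$ and $x'=(x-x_j)/R_j$, set
\[
\phi_j(x)=\phi(x'),\qquad q_j(\lambda,x)=R_j^{-2}Q_\zeta(x'),\qquad z_j(\lambda,x)=R_j^2z_\zeta(x').
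\]
Then (a) holds and $q_j\in\mathcal{H}$. For a suitable choice of the last two parameters in the lemma,
\begin{equation}\label{qj}
(P-\Delta+q_j)z_j=\phi_j,\qquad q_j(\lambda_0)=0,\qquad\|q_j\|_{l+j}\le2^{-j}\eta.
\end{equation}

\medskip\noindent\textbf{Step 2:} \emph{A family of potentials which confine all the $\phi_j$.}
Choose real test functions $e_i$, $i\in\mathbb{N}$, each supported in $O$ or in one of the sets $D_j\setminus\{x_j\}$. We require that, for each of these open sets, the $e_i$ supported in it span a dense subspace of its test functions. Let $\varpi(\lambda)=\exp(-(\lambda+2\gamma)^{2/3})$, so that $|\varpi(\lambda)|\le Ce^{-c|\lambda|^{2/3}}$ in $S$.

If $e_i$ is supported in $O$, put $X_i=\varpi e_i$ and $Y_i=0$. If $e_i$ is supported in $D_j\setminus\{x_j\}$, put
\[
Y_i=\varpi z_j^2e_i,\qquad X_i=\varpi\,\frac{\Delta(z_j^3e_i)}{z_j}-(P+q_j)Y_i.
\]
The quotient stands for the smooth expression
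\begin{equation}\label{cube}
\frac{\Delta(z^3e)}{z}=z^2\Delta e+6z\nabla z\cdot\nabla e+(3z\Delta z+6\nabla z\cdot\nabla z)e.
\end{equation}
Since $|\sigma|\le C(1+|\lambda|)^{1/2}$, Lemma \ref{block}(iii) gives $X_i,Y_i\in\mathcal{H}$. Multiplying each $e_i$ by a small positive number, we arrange that $\|X_i\|_{l+i}+\|Y_i\|_{l+i}\le2^{-i}\eta$.

For a complex sequence $\tau$ with all $|\tau_i|\le2$, define
\[
V(\lambda,\tau)=\sum_jq_j(\lambda)+\frac{\sum_i\tau_iX_i(\lambda)}{1+\sum_i\tau_iY_i(\lambda)}.
\]
The denominator has modulus at least $1/2$, and $\|V(\cdot,\tau)\|_l\le5\eta$. Every other norm $\|V(\cdot,\tau)\|_N$ is bounded uniformly in $\tau$. For all $i$ and $j$ we have $z_jX_i=-(P-\Delta+q_j)(z_jY_i)$, both sides being zero unless $e_i$ is supported in $D_j$. Together with \eqref{qj}, this gives
\begin{equation}\label{conf}
\big(P(\lambda)-\Delta+V(\lambda,\tau)\big)\Big[z_j(\lambda)\Big(1+\sum_i\tau_iY_i(\lambda)\Big)\Big]=\phi_j.
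\end{equation}

\medskip\noindent\textbf{Step 3:} \emph{The kernel.}
Take numbers $\beta_i\in(0,1/\pi)$ which are linearly independent over $\mathbb{Q}$. On $S_0=\lambda_0+\Lambda_\nu$, define
\[
\theta_i(\lambda)=\cos\big(\beta_i\log(\lambda-\lambda_0)\big).
\]
Note that $\Lambda_\nu\subset S_0\subset S$ and $|\theta_i|\le\cosh1<2$. The map $\lambda\mapsto V(\lambda,\theta(\lambda))$ is holomorphic in $S_0$, is real on $(\lambda_0,\infty)$, and decays faster than any power of $|\lambda|$ in every $C^N(\overline\Omega)$. Hence
\[
m(t,\cdot)=-\frac1{2\pi i}\int_{\operatorname{Re}\lambda=-\gamma}e^{\lambda t}\,V(\lambda,\theta(\lambda))\dd\lambda
\]
is real and smooth, vanishes for $t\le0$, and has Laplace transform $\widehat m(\lambda)=-V(\lambda,\theta(\lambda))$. It is admissible, and all its derivatives are $O(e^{-\gamma t})$. Those of order at most $l_0$ are bounded by $C\eta e^{-\gamma t}$, where $C$ depends only on $l_0$. So (b) holds if $\eta$ was chosen small enough.

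Now let $\B\ne0$ be supported in $\omega$, and let $b$ belong to its range. For large real $\lambda$, the function $\mathrm{F}(\lambda)b$ is smooth near $\overline{D_j}$, where $b=0$. Testing \eqref{conf} against it, with $\tau=\theta(\lambda)$, gives
\[
\int_\Omega\phi_j\,\mathrm{F}(\lambda)b\dd x=\int_\Omega z_j\Big(1+\sum_i\theta_iY_i\Big)b\dd x=0.
\]
Thus $\NN$ contains the closed span of the $\phi_j$. For the converse, fix $\phi\in\NN$ and a nonzero $b$ in the range of $\B$.

\medskip\noindent\textbf{Step 4:} \emph{The parameters become independent.}
The function
\[
\lambda\mapsto\int_\Omega\phi\,\big(P(\lambda)-\Delta+V(\lambda,\theta(\lambda))\big)^{-1}b\dd x
\]
is holomorphic near $\Gamma\setminus\{\lambda_0\}$ and vanishes for large real $\lambda$. So it vanishes on $(\lambda_0,\lambda_1]$.

Let $\mathcal{T}$ be the set of sequences in $(-1,1)$ with finitely many nonzero entries, and let $\tau\in\mathcal{T}$. By Kronecker's theorem and a diagonal choice, there is a sequence $\lambda\downarrow\lambda_0$ along which $\theta_i(\lambda)\to\tau_i$ for every $i$. Along it, $V(\lambda,\theta(\lambda))$ converges uniformly to $V_\tau:=V(\lambda_0,\tau)$. Put
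\[
\mathcal{G}_\tau=(a-\Delta+V_\tau)^{-1},\qquad b_\tau=\mathcal{G}_\tau b\in C(\overline\Omega),\qquad y_\tau=\mathcal{G}_\tau\phi\in\LL^1(\Omega).
\]
Passing to the limit, we obtain
\begin{equation}\label{all}
\int_\Omega\phi\,b_\tau\dd x=0\qquad\text{for all }\tau\in\mathcal{T}.
\end{equation}
Note that $V_0=0$. The operator $\mathcal{G}_\tau$ is symmetric, is real analytic in any finite set of coordinates of $\tau$, and satisfies $\partial_{\tau_i}\mathcal{G}_\tau=-\mathcal{G}_\tau(\partial_{\tau_i}V_\tau)\mathcal{G}_\tau$.

\medskip\noindent\textbf{Step 5:} \emph{$y_\tau=0$ almost everywhere in $O$, for all $\tau\in\mathcal{T}$.}
If $e_i$ is supported in $O$, then $\partial_{\tau_i}V_\tau=\varpi(\lambda_0)e_i$. Differentiating \eqref{all} gives $\int_Oe_iy_\tau b_\tau\dd x=0$. By density,
\begin{equation}\label{prod}
y_\tau b_\tau=0\quad\text{a.e. in }O.
\end{equation}

Let $G(x_*,x)$ be the Green function of $a-\Delta$. For almost every $x_*\in O$, the function $G(x_*,\cdot)$ is nonzero almost everywhere. Indeed, for $n\ge2$ it is a nontrivial analytic function on the connected set $\Omega\setminus\{x_*\}$. For $n=1$, $G$ is a product of nontrivial solutions of $y''=ay$, which have finitely many zeros.

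Fix such a point $x_*$, and suppose that $b_\tau(x_*)=0$ for all $\tau\in\mathcal{T}$. Differentiating at $\tau=0$ gives $\int_OG(x_*,x)e_i(x)b_0(x)\dd x=0$ for all $e_i$ supported in $O$. So $b_0=0$ in $O$, and $b=(a-\Delta)b_0=0$ in $O\supset\omega$. This contradicts $b\ne0$.

Hence $b_{\tau^*}(x_*)\ne0$ for some $\tau^*\in\mathcal{T}$. Given $\tau\in\mathcal{T}$, take a finite-dimensional cube $(-1,1)^N$ containing $\tau$ and $\tau^*$. There is a neighbourhood $U\subset O$ of $x_*$ on which $b_{\tau'}$ has no zeros for all $\tau'$ in the cube close to $\tau^*$. By \eqref{prod}, $y_{\tau'}|_U=0$ for these $\tau'$. By analyticity on the cube, $y_\tau|_U=0$. This holds for almost every $x_*\in O$, which proves the claim.

\medskip\noindent\textbf{Step 6:} \emph{Identification of $\phi$ in each ball.}
Fix $j$ and write $Z=z_j(\lambda_0)$. Let $e_i$ be supported in $D_j\setminus\{x_j\}$. The derivative $\dot y=\partial_{\tau_i}y_\tau|_{\tau=0}$ vanishes in $O$ and satisfies
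\[
(a-\Delta)\dot y=-X_i(\lambda_0)y_0=\varpi(\lambda_0)\,\frac{(a-\Delta)(Z^3e_i)}{Z}\,y_0.
\]
Let $\xi\in\mathbb{C}^n$ satisfy $\xi\cdot\xi=a$. Test this equation against $\exp(\xi\cdot x)$, multiplied by a cutoff which equals $1$ near $\overline{D_j}$ and is supported in $\overline{D_j}\cup O$. The left side gives zero, so
\[
\int_{D_j}\frac{(a-\Delta)(Z^3e_i)}{Z}\,y_0\exp(\xi\cdot x)\dd x=0.
\]
By \eqref{cube} and density, $e_i$ can be replaced by any test function in $D_j\setminus\{x_j\}$.

On $U_j=\{x\in D_j\setminus\{x_j\}:Z(x)\ne0\}$, every test function is $Z^3$ times a test function. Therefore $\rho=y_0/Z$ satisfies $(a-\Delta)(\rho\exp(\xi\cdot x))=0$, that is,
\[
\Delta\rho+2\xi\cdot\nabla\rho=0\quad\text{in }\mathcal{D}'(U_j).
\]
Take for $\xi$ the coordinate vectors multiplied by $\pm\sqrt a$, and subtract. Since $a\ne0$, we get $\nabla\rho=0$ in $U_j$.

By Lemma \ref{block}(iv), the zero set of $Z$ in $D_j\setminus\{x_j\}$ is a smooth hypersurface on which $\nabla Z\ne0$. Near one of its points, $y_0=c_\pm Z$ on the side where $\pm Z>0$. The singular part of $\Delta y_0$ is then $(c_+-c_-)|\nabla Z|$ times surface measure. But $\Delta y_0=ay_0-\phi\in\LL^1$, so $c_+=c_-$. If $n\ge2$, connectedness now gives $y_0=c_jZ$ in $D_j$, with a single constant $c_j$. If $n=1$, the same holds because $y_0$ and $Z$ are continuous and $Z(x_j)>0$.

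Both $y_0$ and $Z$ vanish in $O$. So $y_0=c_jZ$ in a neighbourhood of $\overline{D_j}$, and there $\phi=(a-\Delta)y_0=c_j\phi_j$. Likewise $\phi=0$ in $O$. Thus $\phi=\sum_jc_j\phi_j$ almost everywhere. The series converges in $\LL^1$, because the supports are disjoint. This proves (c).
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $\omega\subset\Omega$ be a nonempty open set with $\Omega\setminus\overline\omega\ne\emptyset$. For a function $d:(1,\infty)\to\{0,1,\dots,\infty\}$, the following are equivalent.
\begin{itemize}
\item[(1)] $d$ is the defect for some admissible kernel and some $\B\in\mathcal{L}(\mathbb{U};\LL^\infty(\Omega))$.
\item[(2)] $d$ is nondecreasing.
\item[(3)] For all $l_0\in\mathbb{N}$ and $\eta_0>0$, there is a smooth admissible kernel $m$, satisfying the bounds of Theorem \ref{struct}\textup{(b)}, such that
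\[
\df(p)=d(p)\qquad(1<p<\infty)
\]
for every $T>0$ and every nonzero $\B$ supported in $\omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (3) implies (1), and (1) implies (2) by Lemma \ref{dual}.

Assume (2). Let $I$ be the set of $j\in\mathbb{N}$ for which $I_j=\{p:d(p)\ge j\}$ is nonempty. For $j\in I$, the set $I_j$ is $(1,\infty)$, $(p_j,\infty)$ or $[p_j,\infty)$, with $1<p_j<\infty$. In these three cases, choose a profile $\Phi_j$ which near the origin equals, respectively,
\[
1,\qquad|x|^{-n/p_j'},\qquad|x|^{-n/p_j'}\big|\log|x|\big|^{-1}.
\]
Then $\Phi_j\in\LL^{p'}$ if and only if $p\in I_j$. Apply Theorem \ref{struct}. The $\phi_j$ have disjoint supports, so a sum $\sum_jc_j\phi_j$ can lie in $\LL^{p'}$ only if $c_j=0$ whenever $p\notin I_j$. By Lemma \ref{dual},
\[
\df(p)=\#\{j\in I:p\in I_j\}=\#\{j\in\mathbb{N}:j\le d(p)\}=d(p).\qedhere
\]
\end{proof}

\begin{rem}
Some restriction on $\B$ is needed in (3). If $\B$ has dense range in $\LL^p$, as it does for the kernel $\min\{\xi,\zeta\}$ used in \cite[Section 5]{AN}, then $\df(p)=0$ for every admissible $m$. This follows by taking $t=0$ in the proof of Lemma \ref{dual}.
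\end{rem}

\begin{rem}
Take $d=0$ on $(1,p_0]$ and $d=1$ on $(p_0,\infty)$. Let $w^*\in C_c^\infty(\Omega)$ satisfy $\int_\Omega\phi_1w^*\dd x\ne0$. Then $w^*$ is a limit in $\LL^{p_0}$ of states $\mathrm{L}_Tu_i$. However, every such sequence tends to infinity in the norm of each $\LL^p$ with $p>p_0$. Otherwise a subsequence would converge weakly to $w^*$ in $\LL^p$, although $\phi_1\in\LL^{p'}$ annihilates all its terms.
\end{rem}

\section{Semilinear control problem}\label{semi}
We now return to \eqref{SEq}. Fix $p\in(1,\infty)$, and let $f:J\times\mathfrak{B}\to\LL^p(\Omega)$ satisfy the following hypothesis of \cite{AN}.
\begin{itemize}
\item[(H2)] $f$ is strongly measurable in $t$ and, for almost every $t$, continuous in the history. Its norm is bounded, uniformly in the history, by an integrable function of $t$.
\end{itemize}

\begin{theorem}\label{nl}
Let $m$ be admissible and let $f$ satisfy \textup{(H2)}. Then \eqref{SEq} is approximately controllable in $\LL^p(\Omega)$ if and only if $\df(p)=0$.
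\end{theorem}

\begin{proof}
Sufficiency is \cite[Theorem 4.2]{AN}. That theorem gives approximate controllability under (Cd1)--(Cd4) and (H0)--(H2) in a separable reflexive space with uniformly convex dual. These hypotheses hold here by Section \ref{pre}.

If $\df(p)>0$, some nonzero $\phi\in\LL^{p'}$ annihilates the range of $\mathrm{L}_T$. By \eqref{mild} and (H2), $|\int_\Omega\phi\,w(T)\dd x|$ is bounded independently of the control and of the mild solution. So the terminal values are not dense.
\end{proof}

Combining Theorems \ref{scalar}, \ref{main} and \ref{nl} answers the question raised in the introduction.

\begin{cor}
Consider \eqref{SEq} in $\LL^p(\Omega)$, with any $f$ satisfying \textup{(H2)} in that space.
\begin{itemize}
\item[(a)] If $m=0$, then condition \textup{(H0)} in $\LL^2(\Omega)$ implies approximate controllability in $\LL^p(\Omega)$, for every $1<p<\infty$.
\item[(b)] Let $1<p_0<\infty$, and let $\omega$ be as in Theorem \ref{main}. There are smooth admissible kernels, arbitrarily small in any fixed $C^l$ norm, such that for every $T>0$ and every nonzero $\B$ supported in $\omega$ the system is approximately controllable exactly when $p\le p_0$. The same statement holds with $p<p_0$ in place of $p\le p_0$.
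\end{itemize}
\end{cor}

\section{Application}\label{app}
The kernels above are built with cutoff functions. In this section we show that critical exponents also occur for an explicit kernel which is analytic in space. We work on the interval used in \cite{AN}, with a control profile of full support. The example rests on a trigonometric system whose completeness in $\LL^p$ depends on $p$, an effect familiar from nonharmonic Fourier series \cite{Le}.

\begin{Ex}
Let $\Omega=(0,\pi)$, $\mathbb{U}=\mathbb{R}$ and $\B u=u\sin x$. Let $g,k$ satisfy Assumption \ref{ass}. Given $p_0\in(1,\infty)$, put $\beta=1/p_0$ and
\[
h_j(x)=j\sin((j+1)x)-(j-\beta)\sin(jx),\qquad H(\xi,x)=1+\sum_{j\ge2}\xi^j\,\frac{h_j(x)}{\sin x}.
\]
For small $\delta>0$, define $m$ by
\begin{equation}\label{ex}
\widehat m(\lambda,x)=\frac{(P(\lambda)+1)(H-1)-2\cot x\,H_x-H_{xx}}{H}\bigg|_{\xi=\delta/(\lambda+1)}.
\end{equation}
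Then $m$ is admissible, is real analytic in $x\in[0,\pi]$, and satisfies $|m|\le C\delta^2$. If $g=k=0$, it is real analytic on $[0,\infty)\times[0,\pi]$. Moreover,
\[
\df(p)=0\quad\text{for }1<p\le p_0,\qquad\df(p)=1\quad\text{for }p_0<p<\infty.
\]
\end{Ex}

\noindent\textbf{Step 1:} \emph{The kernel.}
For complex $x$ we have $|\sin(jx)/\sin x|\le je^{j|\operatorname{Im}x|}$. So $H$ is holomorphic for $|\xi|<1/2$ and $|\operatorname{Im}x|<1/2$. It is even and $2\pi$-periodic in $x$, so $\cot x\,H_x$ is holomorphic there too. Since $H=1+O(\xi^2)$, the functions
\[
A_1=\frac{H-1}{H},\qquad A_2=-\frac{2\cot x\,H_x+H_{xx}}{H}
\]
have expansions $A_i=\sum_{j\ge2}a_{ij}(x)\xi^j$ for small $\xi$, with $a_{ij}$ holomorphic and $|a_{ij}|\le C^j$ on $|\operatorname{Im}x|\le1/4$. In particular, \eqref{ex} is holomorphic in $\Lambda_\nu$ for small $\delta$, and $\|\widehat m(\lambda)\|_{C^2}\le C\delta^2/(1+|\lambda|)$.

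The inverse Laplace transform of $A_i(\delta/(\lambda+1),x)$ is
\[
\alpha_i(t,x)=e^{-t}\sum_{j\ge2}a_{ij}(x)\frac{\delta^jt^{j-1}}{(j-1)!}.
\]
It is entire in $t$, holomorphic in $x$ in the strip, and zero at $t=0$. For small $\delta$ and $t\ge0$, it satisfies $|\alpha_i|+|\partial_t\alpha_i|\le C\delta^2e^{-t/2}$. With $*$ denoting convolution on $[0,t]$,
\[
m=\partial_t\alpha_1+\alpha_1+\alpha_2+g*\partial_t\alpha_1-k*\alpha_1.
\]
This gives the stated properties of $m$.

\medskip\noindent\textbf{Step 2:} \emph{The defect.}
Formula \eqref{ex} says that $(P-\partial_x^2-\widehat m)(H\sin x)=(P+1)\sin x$. Hence, for large $\lambda$,
\[
\mathrm{F}(\lambda)\sin x=\frac1{P(\lambda)+1}\Big(\sin x+\sum_{j\ge2}\frac{\delta^j}{(\lambda+1)^j}\,h_j(x)\Big).
\]
So $\phi\in\LL^1$ belongs to $\NN$ if and only if its sine coefficients satisfy
\[
c_1=0,\qquad jc_{j+1}=(j-\beta)c_j\quad(j\ge2).
\]
Thus $\dim\NN\le1$. The function $z(1-z)^{\beta-1}-z$ belongs to the Hardy space $H^1$ of the disc, and its Taylor coefficients are real and satisfy these relations. Taking the imaginary part of its boundary values, we find that $\NN$ is spanned by
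\[
\phi_*(x)=\Big(2\sin\frac x2\Big)^{\beta-1}\sin\Big(x+\frac{(1-\beta)(\pi-x)}2\Big)-\sin x.
\]
This function is bounded away from $x=0$, and $\phi_*(x)\sim\cos(\beta\pi/2)\,x^{\beta-1}$ as $x\downarrow0$. So $\phi_*\in\LL^{p'}$ exactly when $(1-\beta)p'<1$, that is, when $p>p_0$. Lemma \ref{dual} completes the proof.\qed

\section{Concluding remarks}
For scalar kernels, the resolvent condition of \cite{AN} need only be checked in $\LL^2$. Once a small space-dependent memory is allowed, the only implications between different exponents are those given by the embeddings of the Lebesgue spaces. The Banach space theory of these equations therefore cannot be deduced from the Hilbert space theory.

Our kernels are constructed for this purpose, and we claim no sign or monotonicity for them. We have not determined whether a critical exponent can occur for kernels that are completely monotone in time, or for analytic kernels when the range of $\B$ contains $C_c^\infty(\omega)$.

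\begin{thebibliography}{99}
\bibitem{AN} S. Arora and A. K. Nandakumaran, \emph{Controllability problems of a neutral integro-differential equation with memory}, arXiv:2407.07886 (2024).

\bibitem{BI} V. Barbu and M. Iannelli, \emph{Controllability of the heat equation with memory}, Differential Integral Equations 13 (2000), 1393--1412.

\bibitem{CCEM} D. Cardona, S. E. Chorfi, F. Et-tahri and L. Maniar, \emph{Controllability of nonlocal partial differential equations}, arXiv:2610.38933 (2026).

\bibitem{DHH} J. P. C. Dos Santos, H. Henr\'iquez and E. Hern\'andez, \emph{Existence results for neutral integro-differential equations with unbounded delay}, J. Integral Equations Appl. 23 (2011), 289--330.

\bibitem{FPZ} C. Fabre, J.-P. Puel and E. Zuazua, \emph{Approximate controllability of the semilinear heat equation}, Proc. Roy. Soc. Edinburgh Sect. A 125 (1995), 31--61.

\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov, \emph{Remarks on non controllability of the heat equation with memory}, ESAIM Control Optim. Calc. Var. 19 (2013), 288--300.

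\bibitem{GP} M. E. Gurtin and A. C. Pipkin, \emph{A general theory of heat conduction with finite wave speeds}, Arch. Rational Mech. Anal. 31 (1968), 113--126.

\bibitem{HP} A. Halanay and L. Pandolfi, \emph{Approximate controllability and lack of controllability to zero of the heat equation with memory}, arXiv:1404.2745 (2014).

\bibitem{SD} \emph{Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory}, arXiv:2612.26463 (2026).

\bibitem{Le} N. Levinson, \emph{Gap and Density Theorems}, Amer. Math. Soc. Colloq. Publ. 26, 1940.

\bibitem{Ma} N. I. Mahmudov, \emph{Approximate controllability of semilinear deterministic and stochastic evolution equations in abstract spaces}, SIAM J. Control Optim. 42 (2003), 1604--1622.

\bibitem{MF} F. Z. Mokkedem and X. Fu, \emph{Approximate controllability of semi-linear neutral integro-differential systems with finite delay}, Appl. Math. Comput. 242 (2014), 202--215.

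\bibitem{Nu} J. W. Nunziato, \emph{On heat conduction in materials with memory}, Quart. Appl. Math. 29 (1971), 187--204.

\bibitem{Pa} L. Pandolfi, \emph{Controllability properties for equations with memory of fractional type}, arXiv:1904.03940 (2019).

\bibitem{Wa} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\end{thebibliography}
\end{document}
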